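# HOW MANY WAYS TO BE RISK-SENSITIVE: TIGHT BOUNDS ON SHARING RISK FUNCTIONALS ACROSS STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent separation theorem shows that one mixture of conditional values at risk (CVaR) per stage can fail to implement an optimal policy that a stationary state-dependent mixture implements. We determine, up to constant factors, how many risk functionals are needed. Suppose that a stationary map over $m$ CVaR levels implements the optimum with margin $\delta$, and let $\Gamma$ be the effective horizon. In the worst case, $\Theta((\Gamma/\delta)^{m/2})$ functionals are necessary and sufficient. The lower bound holds at every horizon of at least two. It covers all normalized, translation-equivariant functionals of the outcome law, even when they are reassigned at every stage. From three stages on, a controller with half the required number loses order $\Gamma$ in utility, the same order as a risk-neutral controller in the worst case. The upper bound is attained by one model-independent bank of coherent functionals. For the five levels of the earlier theorem, the exponent is $5/2$. It is exactly $2$ at the first stage, whose values enter no other decision, and exactly $4$ when only CVaR mixtures may be shared.

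## 1 INTRODUCTION AND POSITIONING

How many attitudes to risk does one agent need? Anonymous (2027, Theorem 1) showed that the answer can exceed one. In that work an *outer objective* scores policies, while a nested *inner valuation* ranks actions. On a family of three-state, two-stage Markov decision processes (MDPs), a stationary state-dependent map implements the outer optimum. No map that shares one five-level CVaR mixture among all states at each stage does so.

That theorem leaves several remedies open. One might share a richer functional, divide the states into a few groups, or accept a small loss of utility. We show that all three remedies fail in the worst case, even in combination. We also find the number of functionals at which the failure ends.

We establish the following.

- **A separation at every budget.** With $m$ CVaR levels, margin $\delta$ and effective horizon $\Gamma$, implementation can require order $(\Gamma/\delta)^{m/2}$ distinct functionals at a single stage. The competing functionals need not be spectral, concave, continuous or monotone.
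- **A matching bank.** The same order of coherent functionals always suffices. They can be fixed before the MDP is known.
- **A loss in utility.** Below this threshold, the worst-case regret has order $\Gamma$ for horizons of at least three. If the margin may shrink, any fixed budget improves on the risk-neutral regret guarantee by at most one stage's penalty.
- **A measure of sequential coupling.** Passing values to an earlier stage raises the exponent by exactly $1/2$.

| | Anonymous (2027) | This paper, with the same levels and outer objective |
|---|---|---|
| Functionals excluded | Five-level CVaR mixtures | All normalized translation-equivariant functionals |
| Number per stage excluded | One | Fewer than $c(\Gamma/\delta)^{5/2}$ |
| Horizon | $H=2$ | Every $H\ge2$ |
| Regret bound | Not part of the theorem | Order $\Gamma$ for $H\ge3$, which is optimal |
| Converse | None | $C(\Gamma/\delta)^{5/2}$ functionals suffice |

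### 1.1 Positioning in the literature

**Nested and state-dependent risk.** We use coherent and spectral risk (Artzner et al., 1999; Acerbi, 2002) and the nested valuation of Ruszczyński (2010). State-dependent preferences appear in Cheng & Jaimungal (2022) and Wang & Xu (2023). Shapiro & Li (2026) construct state-dependent functionals that make a given policy time consistent. The closest result is the separation of Anonymous (2027), from which we take the outer objective, implementation and margins. We know of no earlier bound on the number of functionals that implementation requires, beyond that separation between one and two.

**Counting preferences.** Kalai et al. (2002) bound the number of orderings needed to explain a static choice function. Crawford & Pendakur (2013) count preference types in consumer data. Our question is a sequential relative of theirs, in which a functional must also return a value that earlier decisions can use. One of our tests is the two-cycle case of cyclical monotonicity (Rochet, 1987). Our two-state example is a wealth effect in the sense of Pratt (1964).

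**Approximation tools.** The functionals in our bank are minima of CVaR mixtures, as in Kusuoka (2001). Their construction adapts the square-root net on a surrounding sphere used by Dudley (1974) and Bronshtein & Ivanov (1975) to approximate convex bodies. We control errors across stages by feedback, an idea familiar from sigma-delta quantization (Daubechies & DeVore, 2003). The versions of these tools that we need are proved in the appendices.

## 2 RISK SHARING UNDER A BUDGET

### 2.1 Valuation, width and implementation

An MDP has finitely many states, finitely many actions at each state, and finitely supported rewards in $[-1,8]$. A state may have only one action. The stages are $t=0,\dots,H-1$ and the discount is $\gamma\in[1/2,1]$. Write
$$\Gamma_\ell=\sum_{j=0}^{\ell-1}\gamma^j,\qquad \Gamma=\Gamma_H .$$
Policies are deterministic and Markov. The outer objective is
$$J(\pi)=\mathbb E_\pi\sum_{t=0}^{H-1}\gamma^t u(R_t),\qquad u(r)=r-5\cdot\mathbf 1\{r<0\}. \tag{1}$$
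The *regret* of $\pi$ is $\max_{\pi'}J(\pi')-J(\pi)$.

A *functional* is any real-valued function $\rho$ on finitely supported laws such that
$$\rho(0)=0,\qquad \rho(Y+x)=\rho(Y)+x\quad(x\in\mathbb R). \tag{2}$$
Examples include quantiles, entropic utilities, mean–variance scores and all law-invariant coherent utilities. A functional is *coherent* if it is also monotone, concave and positively homogeneous in $Y$.

Fix $m\ge2$ levels $0<\alpha_1<\dots<\alpha_m=1$, and let $C_\alpha(Y)=\alpha^{-1}\int_0^\alpha F_Y^{-1}(v)\,dv$. We reserve the word *spectral* for convex combinations of $C_{\alpha_1},\dots,C_{\alpha_m}$. Anonymous (2027) uses the levels $(1/8,1/4,1/2,3/4,1)$. Throughout, $c$ and $C$ denote positive constants that depend only on the levels.

A *map* $\boldsymbol\rho$ assigns a functional $\rho_{t,s}$ to each stage–state cell. Together with a policy $\pi$, it defines $V_H=0$ and
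$$Q_t(s,a)=\rho_{t,s}\big(R+\gamma V_{t+1}(S')\mid s,a\big),\qquad V_t(s)=Q_t(s,\pi_t(s)). \tag{3}$$
The *margin* is
$$\operatorname{mar}(\pi,\boldsymbol\rho)=\min_{t,\,s,\,a\ne\pi_t(s)}\big[Q_t(s,\pi_t(s))-Q_t(s,a)\big].$$
The map *implements* $\pi$ if this margin is nonnegative, so ties count in the controller's favor.

**Definition 1 (Width).** *The width of a map is $\max_t|\{\rho_{t,s}:s\in\mathcal S\}|$, the largest number of distinct functionals that it uses at one stage.*

Time-only maps are exactly the maps of width one. A map of width $k$ may choose new functionals and regroup the states at every stage.

**Definition 2 (Regular instance).** *A stationary MDP is $\delta$-regular if it has a unique outer-optimal policy $\pi^*$, every cell is reachable under $\pi^*$, and some stationary state-only spectral map implements $\pi^*$ with margin at least $\delta$. We call such a map a witness.*

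In these terms, the earlier theorem gives $28/125$-regular instances on which every spectral map of width one has margin below $-1/25$.

### 2.2 A tight sequential obstruction

**Theorem 1 (Optimal separation under risk sharing).** *Let $H\ge2$, $\gamma\in[1/2,1]$ and $0<\delta\le1/100$.*

1. Obstruction: *there are an integer $N\ge c(\Gamma/\delta)^{m/2}$, a number $\varepsilon>0$ and a $\delta$-regular MDP with at most $CN$ states on which every map of width less than $N$ satisfies $\operatorname{mar}(\pi^*,\boldsymbol\rho)<-\varepsilon$.*

2. Margin and regret: *if $H\ge3$, one can take $\varepsilon=\delta$. On the same MDP, every policy implemented by a map of width $k<N$ has regret at least $c(1-k/N)\Gamma$.*

3. Matching bank: *there is a set $\mathcal B$ of at most $C(\Gamma/\delta)^{m/2}$ coherent functionals, depending only on the levels and $\Gamma/\delta$, with the following property. In every MDP, every policy implemented with margin at least $\delta$ by a spectral map is implemented with margin at least $\delta/2$ by a map with values in $\mathcal B$.*

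The worst-case width needed on $\delta$-regular instances is therefore $\Theta((\Gamma/\delta)^{m/2})$. On the hard instances, a constant fraction of all states need pairwise different functionals. Appendix A proves parts 1 and 2, and Appendix B proves part 3.

The two-stage construction also shows that every additional functional adds capacity.

**Corollary 1 (Strict hierarchy).** *For every $k\ge1$ there is a stationary two-stage MDP, with at most two actions per state, whose unique outer optimum is strictly implemented by a stationary map using $k$ mixtures of $C_{1/2}$ and expectation. No map of width less than $k$ implements it.*

**Mechanism.** A spectral functional subtracts a weighted sum of $m-1$ risk premia from the mean. We write its weight vector as a direction times a radius and create one *probe* state for each pair in a finite packing.

Probes with different directions must make opposite choices between the same two lotteries, so they cannot share a functional. The score gap is quadratic in the angle. This leaves room for order $(\Gamma/\delta)^{(m-2)/2}$ directions.

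Probes with the same direction make the same choice, but an earlier *gate* state compares their values. A shared functional makes these values equal, and the gate then prefers a harmful action. The value gap is linear in the radius. This contributes another factor of order $\Gamma/\delta$.

**Sequential coupling raises the exponent.** Gates cannot test the first stage, and fewer functionals do suffice there. Restricting the controller to spectral functionals has the opposite effect.

**Theorem 2 (First-stage and spectral budgets).** *Let $H\ge3$, $\gamma\in[1/2,1]$ and $0<\delta\le1/100$.*

1. First stage: *every $\delta$-regular MDP has a map with $\operatorname{mar}(\pi^*,\boldsymbol\rho)\ge\delta/2$ that uses at most $C(\Gamma/\delta)^{(m-1)/2}$ functionals at stage zero. On some $\delta$-regular MDP, every map with $\operatorname{mar}(\pi^*,\boldsymbol\rho)\ge-\delta$ uses at least $c(\Gamma/\delta)^{(m-1)/2}$ functionals at stage zero.*

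2. Spectral sharing: *Theorem 1(3) holds with a bank of at most $C(\Gamma/\delta)^{m-1}$ spectral functionals in place of $\mathcal B$. On some $\delta$-regular MDP, every spectral map with $\operatorname{mar}(\pi^*,\boldsymbol\rho)\ge-\delta$ has width at least $c(\Gamma/\delta)^{m-1}$.*

The proof is in Appendix C. For $m\ge3$, leaving the spectral family thus saves a polynomial factor, although the policy itself comes from a spectral map.

## 3 THE COST OF A FIXED BUDGET

Theorem 1 is informative when $\Gamma/\delta$ is large. For width one, a small example already improves both constants of the earlier theorem and removes its restriction on the shared functional. It uses the fewest states possible.

**Proposition 1 (Two states).** *Suppose that $1/2$ is one of the levels. For every $H\ge1$ there is a $1$-regular MDP with two states and two actions on which every time-only map satisfies $\operatorname{mar}(\pi^*,\boldsymbol\rho)\le-11/20$.*

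If the witness margin may shrink, the worst-case regret of any fixed budget is determined to within $5\gamma^{H-1}$.

**Proposition 2 (Bounded width and risk neutrality).** *Let $H\ge2$. In every MDP, each policy implemented by the constant expectation map has regret at most $5\Gamma_H$. Conversely, for every $k\ge1$ and $\eta>0$ there is an MDP, $\delta$-regular for some $\delta>0$, on which every policy implemented by a map of width at most $k$ has regret at least $5\Gamma_{H-1}-\eta$.*

Appendix D proves both propositions.

## 4 DISCUSSION AND CONCLUSION

The separation between shared and state-dependent risk is the first level of an infinite hierarchy. On $\delta$-regular instances with at least three stages, the worst-case regret stays of order $\Gamma$ until the width reaches order $(\Gamma/\delta)^{m/2}$. A constant factor more functionals reduces it to zero.

These results concern representation, and they give no sample bound for learning a map. The bank is independent of the model, but its assignment to cells uses the model and may depend on the stage. For $m\ge3$, the number of actions in the hard instances grows with $\Gamma/\delta$. We have not optimized the constants. The best exponents for a bounded number of actions, or for stationary assignments from a bank, are not determined here.

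## AI USE AND REPRODUCIBILITY STATEMENT

An AI system wrote this manuscript, including its proofs. The appendices specify every construction, and no claim depends on numerical computation.

## A FORMAL PROOF OF THE OBSTRUCTION

Put
$$d=m-1,\qquad p=\alpha_1/2,\qquad \tau=\delta/\Gamma .$$
Norms are Euclidean unless marked otherwise. Define the vector of risk premia by $D_j(Y)=\mathbb EY-C_{\alpha_j}(Y)$ for $j\le d$. The spectral functionals are exactly
$$\rho_w(Y)=\mathbb EY-\langle w,D(Y)\rangle,\qquad w\in W=\{w\in\mathbb R_{\ge0}^d:|w|_1\le1\}. \tag{4}$$

### A.1 Lotteries and a packing

**Lemma 1 (Adjustable lotteries).** *There are $a\in(0,p/2]$, $\mu\in\mathbb R$ and $D^0\in\mathbb R^d$, depending only on the levels, with the following property. For all $s\in\mathbb R$ and $y\in\mathbb R^d$ with $|s|,|y|\le a$, there is a lottery $L(s,y)$ with mass $p$ at zero and $m$ further atoms in $[1,2]$ such that*
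$$\mathbb EL(s,y)=\mu+s,\qquad D(L(s,y))=D^0+y,\qquad \min_jD_j(L(s,y))\ge a .$$

*Proof.* Set $\alpha_0=p$. For $1<x_1<\dots<x_m<2$, consider the quantile function equal to $0$ on $(0,p]$ and to $x_i$ on $(\alpha_{i-1},\alpha_i]$. Its CVaRs are
$$C_{\alpha_j}=\alpha_j^{-1}\sum_{i\le j}(\alpha_i-\alpha_{i-1})x_i .$$
This linear map of $x$ is triangular with positive diagonal. The passage from the $m$ CVaRs to $(\mathbb E,D)$ is also linear and invertible. The attainable pairs $(\mathbb E,D)$ therefore form a nonempty open set. Choose $(\mu,D^0)$ in it. Each $D^0_j$ is positive because the quantile function is not constant. Any sufficiently small $a$ now works. □

**Lemma 2 (Directions and radii).** *There are nonempty finite sets $\Theta$ of unit vectors and $\mathcal R$ of positive numbers, with $r\theta\in W$ for all $(\theta,r)\in\Theta\times\mathcal R$, such that*
$$N:=|\Theta||\mathcal R|\ge c\tau^{-m/2}$$
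*and the lotteries $L_\theta=L(0,-a\theta)$ satisfy*
$$\rho_{r\theta}(L_\theta)-\rho_{r\theta}(L_{\theta'})\ge100\tau\qquad(\theta'\ne\theta), \tag{5}$$
$$\rho_{r\theta}(L_\theta)-\rho_{r'\theta}(L_\theta)\ge10^4\tau\qquad(r'>r). \tag{6}$$

*Proof.* Let $\Theta$ be a maximal set of unit vectors in $\mathbb R^d_{\ge0}$ with pairwise squared distances at least $400\sqrt d\,\tau/a$. By maximality, the caps of this squared radius around its points cover the nonnegative part of the sphere. Comparing areas gives $|\Theta|\ge c\tau^{-(d-1)/2}$. For $d=1$, the set is $\{1\}$.

Let $\mathcal R$ be a longest arithmetic progression with step $10^4\tau/a$ in $[1/(2\sqrt d),1/\sqrt d]$. Then $|\mathcal R|\ge c/\tau$ and $|r\theta|_1\le1$. The bound on $N$ follows.

By (4), the left side of (5) is
$$ra(1-\langle\theta,\theta'\rangle)=ra|\theta-\theta'|^2/2\ge100\tau .$$
The left side of (6) is $(r'-r)\langle\theta,D(L_\theta)\rangle\ge(r'-r)a|\theta|_1\ge10^4\tau$. □

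### A.2 MDP family for three or more stages

Assume $H\ge3$ in Sections A.2–A.6. We will use $\Gamma\le3\Gamma_{H-2}$, $\Gamma\le2\Gamma_{H-1}$ and $100\tau\Gamma\le1$.

A *probe* is a state specified by a weight $w\in W$, a target lottery $L^*$ and finitely many alternative lotteries $L$. All these lotteries come from Lemma 1, and every alternative must satisfy
$$\rho_w(L^*)-\rho_w(L)\ge100\tau . \tag{7}$$
For each atom $x$ of a lottery in use, we add three single-action states $A_x,B_x^+,B_x^-$. The dynamics are as follows.

| State/action | Reward | Next state |
|---|---|---|
| Probe/target | $0$ | $A_x$, with $x\sim L^*$ |
| Probe/alternative $L$ | $-\delta$ | $B_x^+$, with $x\sim L$ |
| $A_x$ | $x$ | $A_x$ |
| $B_x^+$ | $x+100\tau$ | $B_x^-$ |
| $B_x^-$ | $x-\tau$ | $B_x^+$ |

Let $o_\ell$ be the sum of $\gamma^j$ over odd $j<\ell$. Since the terms $\gamma^j$ are nonincreasing,
$$(\Gamma_\ell-1)/2\le o_\ell\le\Gamma_\ell/2 .$$
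By (2), every map gives a deterministic reward stream its discounted sum. With $\ell$ stages remaining, $A_x$ therefore has inner value $x\Gamma_\ell$, and $B_x^+$ has inner value $x\Gamma_\ell+\beta_\ell$, where
$$\beta_\ell=100\tau(\Gamma_\ell-o_\ell)-\tau o_\ell\in[49\tau\Gamma_\ell,\;100\tau\Gamma_\ell]. \tag{8}$$

Consider a probe $P$ at stage $t$, and put $\ell=H-1-t$. Under any policy and any map,
$$Q_t(P,\text{target})=\rho_{t,P}(\gamma\Gamma_\ell L^*),\qquad Q_t(P,L)=\rho_{t,P}(\gamma\Gamma_\ell L)+\gamma\beta_\ell-\delta . \tag{9}$$
For $t\in\{0,1\}$ we have $\gamma\Gamma_\ell\ge\Gamma/6$, and so
$$\gamma\beta_\ell-\delta\ge\tfrac{49}{6}\delta-\delta>\delta . \tag{10}$$

For each *type* $(\theta,r)\in\Theta\times\mathcal R$, the hard MDP contains a probe $P_{\theta,r}$. Its weight is $r\theta$, its target is $L_\theta$, and its alternatives are the lotteries $L_{\theta'}$ with $\theta'\ne\theta$. Condition (7) holds by (5).

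Each type also has a *gate* $G_{\theta,r}$. Set $q=1/100$ and $z=\gamma(\gamma\beta_{H-2}-\tau)$. Under every map, $z=\gamma V_1(B_0^-)$. By (8),
$$3\delta<\tfrac{49}{12}\delta-\delta\le z\le100\delta . \tag{11}$$
The gate has a target action and one alternative for each $r'\in\mathcal R$ with $r'>r$. Its reward–successor pairs are:

| Action at $G_{\theta,r}$ | With probability $q$ | With probability $1-q$ |
|---|---|---|
| Target | $(0,\;P_{\theta,r})$ | $(0,\;A_0)$ |
| Alternative $r'$ | $(z-2\delta,\;P_{\theta,r'})$ | $(-2\delta,\;B_0^-)$ |

Finally, add a single-action *dispatcher* that pays zero and moves to a uniformly random state, possibly itself. The initial distribution is the equal mixture of the uniform law on gates and the uniform law on all states.

The MDP is stationary and its rewards lie in $[-1,3]$. It has at most $2N+3(m|\Theta|+1)+1\le(3m+6)N$ states. Let $\pi^*$ choose the target action everywhere.

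### A.3 Outer optimality and reachability

Let $U_t$ be the optimal outer value function, and define the *outer gap*
$$g_t(s,a)=U_t(s)-\mathbb E\big[u(R)+\gamma U_{t+1}(S')\mid s,a\big]\ge0 .$$
Telescoping gives the performance-difference identity (cf. Kakade & Langford, 2002)
$$\max_{\pi'}J(\pi')-J(\pi)=\mathbb E_\pi\sum_t\gamma^tg_t(S_t,\pi_t(S_t)). \tag{12}$$
In any MDP with a dispatcher and a fully supported initial law, every cell has positive probability under every policy. By (12), a policy in such an MDP is uniquely optimal whenever all other actions have positive gaps.

**Lemma 3 (Outer gaps).** *At stage $t$, every alternative at any probe has gap at least $p\Gamma_{H-t}$, and every alternative at a gate has gap at least $2\Gamma_{H-t}$. Hence $\pi^*$ is the unique outer optimum, and every cell is reachable.*

*Proof.* Put $\ell=H-1-t$. Among the states $A_x$ and $B_x^\pm$, only $B_0^-$ pays a negative reward. Thus
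$$U_{t+1}(A_x)=x\Gamma_\ell,\qquad U_{t+1}(B_x^+)=x\Gamma_\ell+\beta_\ell-5o_\ell\mathbf 1\{x=0\}.$$
Lotteries from Lemma 1 have means within $2a\le p$ of each other. Also $\beta_\ell\le1$ and $p<1/2$. At a probe, the target's outer advantage over $L$ is therefore
$$
\begin{aligned}
5+\delta-\gamma\Gamma_\ell(\mathbb EL-\mathbb EL^*)-\gamma\beta_\ell+5p\gamma o_\ell
&\ge4-p\gamma\Gamma_\ell+\tfrac52p\gamma(\Gamma_\ell-1)\\
&\ge p(1+\gamma\Gamma_\ell)=p\Gamma_{H-t}.
\end{aligned}
$$

Probes with the same direction have identical action tables, and hence identical outer values. Moreover,
$$U_{t+1}(B_0^-)\le100\tau\Gamma_\ell-5(\Gamma_\ell-o_\ell)\le1-\tfrac52\Gamma_\ell .$$
By (11), $qz\le\delta$. The target's outer advantage at a gate is thus
$$2\delta-qz+(1-q)\big(5-\gamma U_{t+1}(B_0^-)\big)\ge0.99\big(4+\tfrac52\gamma\Gamma_\ell\big)\ge2\Gamma_{H-t}.\qquad\square$$

### A.4 Uniform obstruction for maps of small width

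Fix an arbitrary policy $\pi$ and an arbitrary map. Call the type $(\theta,r)$ *served* if, at both cells $(0,G_{\theta,r})$ and $(1,P_{\theta,r})$:

- the policy $\pi$ chooses the target; and
- no alternative has an inner score more than $\delta$ above the target's score.

**Lemma 4 (One functional per served type).** *Distinct served types have distinct functionals at their stage-one probes.*

*Proof.* Suppose that the probes of two served types $(\theta,r)\ne(\theta',r')$ use the same functional $\rho$ at stage one.

First let $\theta\ne\theta'$. Each probe offers the other's target lottery as an alternative. Add the two target-minus-alternative differences given by (9). The terms involving $\rho$ cancel, and by (10) the sum is
$$-2(\gamma\beta_{H-2}-\delta)<-2\delta .$$
One of the differences is below $-\delta$, a contradiction.

Now let $\theta=\theta'$, with $r<r'$. The policy chooses the target at both probes, so they have the same stage-one value $v=\rho(\gamma\Gamma_{H-2}L_\theta)$. At $(0,G_{\theta,r})$, the target's outcome $R+\gamma V_1(S')$ equals $\gamma v$ with probability $q$ and $0$ otherwise. The outcome of alternative $r'$ equals $\gamma v+z-2\delta$ with probability $q$ and $z-2\delta$ otherwise.

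The second law is the first translated by $z-2\delta$, which exceeds $\delta$ by (11). By (2), the alternative's score exceeds the target's by more than $\delta$, whichever functional the gate uses. This is again a contradiction. □

### A.5 A stationary state-only witness

**Lemma 5 (Witness margin).** *Assign to each probe the functional $\rho_w$ given by its weight, and assign expectation to all other states. This map implements $\pi^*$ with margin at least $\delta$.*

*Proof.* Put $\ell=H-1-t$. At a probe, positive homogeneity and (7)–(9) show that the target's advantage is at least
$$100\tau\gamma\Gamma_\ell-\gamma\beta_\ell+\delta\ge\delta .$$
At a gate with $\ell=0$, the advantage is $2\delta-qz\ge\delta$. For $\ell\ge1$ we have
$$V_{t+1}(P_{\theta,r})=\gamma\Gamma_{\ell-1}\rho_{r\theta}(L_\theta),\qquad V_{t+1}(B_0^-)=\gamma\beta_{\ell-1}-\tau\le100\tau\gamma\Gamma_{\ell-1}.$$
By (6), the advantage at the gate is at least
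$$2\delta-qz+\gamma^2\Gamma_{\ell-1}\big(q\cdot10^4\tau-100\tau\big)\ge\delta .\qquad\square$$

### A.6 Conclusion for three or more stages

*Proof of Theorem 1(1) and 1(2) for $H\ge3$.* Lemmas 3 and 5 show that the MDP is $\delta$-regular, and Lemma 2 bounds $N$ from below. If $\operatorname{mar}(\pi^*,\boldsymbol\rho)\ge-\delta$, then all $N$ types are served. By Lemma 4, the width is at least $N$.

Now let a map of width $k$ implement a policy $\pi$. Every type at whose two cells $\pi$ chooses the target is then served. By Lemma 4, at least $N-k$ types have a nontarget choice at one of these cells.

The process starts at the gate of any given type with probability at least $1/(2N)$. If $\pi$ errs at that gate, it incurs a gap of at least $2\Gamma$. Otherwise it reaches the probe with probability $q$ and incurs a discounted gap of at least $\gamma p\Gamma_{H-1}\ge p\Gamma/4$. By (12), the regret is at least
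$$\frac{N-k}{2N}\cdot\frac{qp\Gamma}{4}=\frac p{800}\Big(1-\frac kN\Big)\Gamma .\qquad\square$$

### A.7 Two stages

When $H=2$, a stage-one probe has no future rewards. We instead separate its actions by small changes near the discontinuity of $u$.

*Proof of Theorem 1(1) for $H=2$.* Here $\tau\ge\delta/2$. Take the sets of Lemma 2, write $\Theta=\{\theta_1,\dots,\theta_n\}$, and put $\sigma=p\delta/(n+2)$.

**Construction.** Let $I$ be uniform on $\{1,\dots,n\}$, and let $T_j=I+\mathbf 1\{I=j\}$. Obtain $\widetilde L_j$ from $L_{\theta_j}$ by replacing its zero outcome with an independent copy of $\sigma T_j$. All the $\widetilde L_j$ have the same mean.

For each $i\le n$ and $r\in\mathcal R$, create a state $P_{i,r}$ with actions $j=1,\dots,n$ and target $i$. Action $j$ pays
$$Y_{ij}=\widetilde L_j-(i+1)\sigma+\tfrac\sigma2\mathbf 1\{j\ne i\}$$
and moves to $A_0$. As before, $A_x$ is absorbing and pays $x$. Under the natural coupling,
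$$|Y_{ij}-L_{\theta_j}|\le(n+2)\sigma\le\delta . \tag{13}$$

Set $v_{i,r}=\rho_{r\theta_i}(Y_{ii})$, and add two gates for each pair $(i,r)$. At both gates, the target pays $0$ and the single alternative pays $-\delta$. At the first gate, the target moves to $P_{i,r}$ and the alternative moves to $A_{v_{i,r}}$. At the second gate, these successors are exchanged. Add a dispatcher and use the uniform initial law. There are at most $4N+2$ states.

**Outer optimality.** The reward $Y_{ij}$ is negative exactly when the original outcome was zero and $T_j\le i$. This has probability $p(i-1)/n$ for $j=i$ and $pi/n$ for $j\ne i$. At either stage, the target at $P_{i,r}$ thus has outer advantage $5p/n-\sigma/2>0$.

Every lottery of Lemma 1 has $C_{\alpha_1}\ge1/2$ and is at most $2$. By (13), both $v_{i,r}$ and $\mathbb EY_{ii}$ lie in $[1/2-\delta,\,2+\delta]$. Hence $u(v_{i,r})=v_{i,r}$, and
$$|\mathbb Eu(Y_{ii})-v_{i,r}|\le\tfrac32+2\delta+5p<5 .$$
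The immediate advantage $5+\delta$ therefore makes the target strictly best at every gate and at both stages. Uniqueness and reachability follow from the remark after (12).

**Witness.** Use $\rho_{r\theta_i}$ at $P_{i,r}$ and any spectral functional elsewhere. By (5) and (13), the advantages at $P_{i,r}$ are at least $100\tau-2\delta\ge\delta$. Every gate has advantage exactly $\delta$ at both stages.

**Obstruction.** Suppose that a map has $\operatorname{mar}(\pi^*,\boldsymbol\rho)\ge-\sigma/4$. The stage-zero advantages at the two gates of $(i,r)$ are $\delta\pm\gamma(V_1(P_{i,r})-v_{i,r})$. Therefore
$$|V_1(P_{i,r})-v_{i,r}|\le3\delta .$$
For $r\ne r'$, (6) and (13) give $|v_{i,r}-v_{i,r'}|\ge10^4\tau-2\delta>6\delta$. The states $P_{i,r}$ and $P_{i,r'}$ thus assign different stage-one values to the same law $Y_{ii}$. Their functionals must differ.

If $i\ne j$ and the states $P_{i,r}$ and $P_{j,r'}$ shared a stage-one functional, the advantage of $i$ over $j$ at the first and that of $j$ over $i$ at the second would sum to $-\sigma$. This is impossible, because each is at least $-\sigma/4$.

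All $N$ functionals are therefore distinct, which proves the claim with $\varepsilon=\sigma/4$. □

*Proof of Corollary 1.* Apply this construction with levels $(1/2,1)$. Then $n=1$, so no state has more than two actions. Choose $\delta$ small enough that $N\ge k$, and keep exactly $k$ radii. The obstruction proof is unchanged. The witness can reuse one of its $k$ functionals at all states other than the $P_{1,r}$. □

## B A UNIVERSAL BANK OF COHERENT FUNCTIONALS

Put $b=9\Gamma$. The *span* of a lottery is the difference between its largest and smallest atoms. Under a map of monotone functionals, backward induction shows that every outcome $R+\gamma V_{t+1}(S')$ lies in $[-\Gamma_{H-t},8\Gamma_{H-t}]$. Its span is therefore at most $b$.

A replacement functional must value the chosen action accurately, but it may undervalue the alternatives by any amount. This asymmetry is what makes a small bank possible.

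Call a set of monotone functionals *$e$-bracketing* if, for every $w\in W$ and every $Y$ of span at most $b$, it contains functionals $\rho^-$ and $\rho^+$ such that
$$\rho_w(Y)-e\le\rho^-(Y)\le\rho_w(Y)\le\rho^+(Y), \tag{14}$$
$$\rho^\pm(Y')\le\rho_w(Y')+e\quad\text{for every }Y'\text{ of span at most }b. \tag{15}$$

### B.1 Errors need not accumulate

**Lemma 6 (Error feedback).** *If a spectral map implements $\pi$ with margin at least $\delta$, then any $e$-bracketing set supplies a map $\widehat{\boldsymbol\rho}$ with $\operatorname{mar}(\pi,\widehat{\boldsymbol\rho})\ge\delta-3e$.*

*Proof.* Let $V$ and $Q$ belong to the spectral map. We choose the new map backward in time, so that its values satisfy
$$V_t\le\widehat V_t\le V_t+2e . \tag{16}$$
This holds at $t=H$. Assume it at $t+1$, and fix a cell $(t,s)$ whose original functional is $\rho_w$. Let $Y_a$ be the outcome $R+\gamma\widehat V_{t+1}(S')$ of action $a$. Monotonicity and (2) give
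$$Q_t(s,a)\le\rho_w(Y_a)\le Q_t(s,a)+2e .$$
Take $\rho^\pm$ for $w$ and $Y=Y_{\pi_t(s)}$.

If $\rho_w(Y)\ge V_t(s)+e$, assign $\rho^-$ to the cell. By (14), this lowers the value of $Y$ by between $0$ and $e$. Otherwise assign $\rho^+$. By (14) and (15), this raises the value of $Y$ by between $0$ and $e$. In both cases (16) holds at $(t,s)$.

By (15), every alternative $a$ has a new score of at most $Q_t(s,a)+3e$. The chosen action has a new score of at least $V_t(s)$. The margin thus falls by at most $3e$. □

### B.2 Construction of the bank

**Lemma 7 (Comparable premia).** *Let $\nu=\min\{\alpha_1,1-\alpha_d\}$ and $\chi=\sqrt d/\nu^2$. Every lottery satisfies $|D(Y)|\le\chi\min_jD_j(Y)$.*

*Proof.* The function $\varphi(\alpha)=\alpha\mathbb EY-\int_0^\alpha F_Y^{-1}$ is concave and vanishes at $0$ and $1$. Hence $\varphi(\alpha')\ge\min\{\alpha',1-\alpha'\}\varphi(\alpha)$ for all $\alpha,\alpha'\in[0,1]$. Since $\varphi(\alpha_j)=\alpha_jD_j$, we obtain
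$$D_j\ge\varphi(\alpha_j)\ge\nu\varphi(\alpha_i)\ge\nu^2D_i\qquad(i,j\le d).\qquad\square$$

**Lemma 8 (A small bracketing set).** *For $0<\epsilon\le1/4$, there is a $2\chi\epsilon b$-bracketing set of at most $C\epsilon^{-m/2}$ coherent functionals. The set depends only on $\epsilon$ and the levels.*

*Proof.* For a nonempty compact set $K\subseteq W$, let $\rho_K=\min_{v\in K}\rho_v$. This functional is coherent. Put $\eta=2\chi\epsilon$, and define the continuous shrinking map $\Psi:W\to W$ by
$$\Psi(v)=\big(1-\eta/|v|_1\big)_+\,v,\qquad\Psi(0)=0 .$$

Choose a $\sqrt\epsilon$-net of the sphere $\{\zeta\in\mathbb R^d:|\zeta|=2\}$ with at most $C\epsilon^{-(d-1)/2}$ points. For each net point $\zeta$ and each multiple $r\in(0,4]$ of $\epsilon$, form
$$K=\{v\in W:|v-\zeta|\le r\}.$$
Whenever $K$ is nonempty, put $\rho_K$ and $\rho_{\Psi(K)}$ in the bank. The bank has at most $C\epsilon^{-(d+1)/2}=C\epsilon^{-m/2}$ members.

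**Choosing a ball.** Fix $w$ and $Y$, and write $x=D(Y)$ and $x_{\min}=\min_jx_j\le b$. Let $\theta$ be a unit vector with $x=|x|\theta$. Since $|w|\le1$, the ray $\{w-s\theta:s\ge0\}$ meets the sphere at some $s\ge1$. Let $\zeta$ be a net point within $\sqrt\epsilon$ of that intersection. Then
$$w-\zeta=h\theta+y,\qquad y\perp\theta,\qquad h\ge\tfrac12,\qquad|y|^2\le\epsilon .$$
It follows that $|w-\zeta|\le h+|y|^2/(2h)\le h+\epsilon$.

Round $|w-\zeta|\le3$ up to a multiple $r$ of $\epsilon$. The resulting set $K$ contains $w$, and $r\le h+2\epsilon$. Every $v\in K$ satisfies
$$\langle v,\theta\rangle\le\langle\zeta,\theta\rangle+r\le\langle w,\theta\rangle+2\epsilon .$$
Multiplying by $|x|$ and applying Lemma 7 gives
$$\langle v,x\rangle\le\langle w,x\rangle+\eta x_{\min}\qquad(v\in K). \tag{17}$$

**Lower bracket.** Take $\rho^-=\rho_K$. Since $w\in K$, we have $\rho^-\le\rho_w$ on all lotteries. By (17), $\rho^-(Y)\ge\rho_w(Y)-\eta b$.

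**Upper bracket.** Take $\rho^+=\rho_{\Psi(K)}$, and let $v\in K$. If $|v|_1\le\eta$, then $\langle\Psi(v),x\rangle=0\le\langle w,x\rangle$. Otherwise (17) gives
$$\langle\Psi(v),x\rangle=\langle v,x\rangle-\eta\frac{\langle v,x\rangle}{|v|_1}\le\langle v,x\rangle-\eta x_{\min}\le\langle w,x\rangle .$$
Thus $\rho^+(Y)\ge\rho_w(Y)$. Finally, $|w-\Psi(w)|_1\le\eta$. For every $Y'$ of span at most $b$, this implies
$$\rho^+(Y')\le\rho_{\Psi(w)}(Y')\le\rho_w(Y')+\eta b .$$
We have proved (14) and (15) with $e=\eta b$. □

### B.3 Conclusion of the upper bound

*Proof of Theorem 1(3).* Apply Lemma 8 with $\epsilon=\delta/(108\chi\Gamma)$. The bank is $(\delta/6)$-bracketing and has at most $C(\Gamma/\delta)^{m/2}$ members. Lemma 6 gives margin at least $\delta/2$. □

## C FIRST-STAGE AND SPECTRAL BUDGETS

Both lower bounds use an MDP made of probes as in Section A.2, their successor states and a dispatcher, with the uniform initial law. There are no gates. The probe calculations in Lemmas 3 and 5 use only Lemma 1 and (7), so every such MDP is $\delta$-regular.

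### C.1 Proof of Theorem 2(1)

**Lower bound.** For $w\in W$, let $L^w=L(-a|w|^2/2,\,-aw)$. By (4),
$$\rho_w(L^w)-\rho_w(L^{w'})=\tfrac a2|w-w'|^2 . \tag{18}$$
Choose at least $c\tau^{-d/2}$ points of $W$ with pairwise squared distances at least $200\tau/a$. For each chosen point $w$, create a probe with weight $w$ and target $L^w$. Its alternatives are the lotteries of the other chosen points. Condition (7) follows from (18).

If two probes share a stage-zero functional, then (9) and (10) show that their advantages over each other's lotteries sum to less than $-2\delta$. A map with margin at least $-\delta$ therefore uses a different functional at every probe.

**Upper bound.** Keep the witness at all stages $t\ge1$, and recall that $b=9\Gamma$. Choose a $\sqrt{\delta/b}$-net of $[-1,1]^d$ with at most $C(\Gamma/\delta)^{d/2}$ points. For each net point $\zeta$, define
$$f_\zeta(Y)=\min_{v\in W}\Big[\rho_v(Y)+\tfrac b2|v-\zeta|^2\Big].$$
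This is a penalized minimum of the kind studied by Föllmer & Schied (2002). The difference $f_\zeta-f_\zeta(0)$ satisfies (2) and gives the same score differences as $f_\zeta$.

Fix a stage-zero cell with witness weight $w$ and target outcome $Y$. Then $x=D(Y)\in[0,b]^d$, so some net point satisfies $|w-x/b-\zeta|^2\le\delta/b$. For this $Y$, the expression being minimized equals $\frac b2|v-x/b-\zeta|^2$ plus a term independent of $v$. The choice $v=w$ is therefore within $\delta/2$ of the minimum:
$$f_\zeta(Y)\ge\rho_w(Y)+\tfrac b2|w-\zeta|^2-\delta/2 .$$
Every alternative outcome $Y'$ satisfies $f_\zeta(Y')\le\rho_w(Y')+\frac b2|w-\zeta|^2$. Subtracting leaves an advantage of at least $\delta/2$. □

### C.2 Proof of Theorem 2(2)

**Lower bound.** We may assume $200\tau\le a$, since otherwise the claim is trivial for small $c$. Choose at least $c\tau^{-d}$ points of $W$ with pairwise $\ell_\infty$ distances at least $400\tau/a$. For each chosen point $w$, create a probe with weight $w$, target $L(0,0)$ and the $2d$ alternatives
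$$L_j^\pm=L\big(\pm\tfrac a2w_j-100\tau,\ \pm\tfrac a2\mathbf e_j\big),\qquad j\le d,$$
where $\mathbf e_j$ is the $j$th coordinate vector. For every $v\in W$,
$$\rho_v(L(0,0))-\rho_v(L_j^\pm)=100\tau\mp\tfrac a2(w_j-v_j). \tag{19}$$
Taking $v=w$ verifies (7).

Suppose that a spectral map with margin at least $-\delta$ uses $\rho_v$ at this probe at stage zero. By (9) and (10), every difference in (19) must be positive. Hence $|v-w|_\infty<200\tau/a$, and no $v$ can be used at two probes.

**Upper bound.** Let $n=\lceil6mb/\delta\rceil$. Take all mixtures whose $m$ coefficients are multiples of $1/n$. There are at most $(n+1)^d\le C(\Gamma/\delta)^{m-1}$ of them.

Given any mixture, round its coefficients down to multiples of $1/n$. The leftover mass is a multiple of $1/n$ and is at most $m/n$. Place it on $C_{\alpha_1}$ to obtain $\rho^-$, or on expectation to obtain $\rho^+$. The value $C_\alpha(Y)$ is nondecreasing in $\alpha$ and varies by at most the span of $Y$. The set is therefore $(\delta/6)$-bracketing, and Lemma 6 completes the proof. □

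## D PROOFS FOR FIXED BUDGETS

### D.1 Proof of Proposition 1

Take two states $X$ and $X'$ with the uniform initial law. Every action returns to its own state. At $X$, as in Anonymous (2027), Growth pays a lottery $Y$ uniform on $\{0,8\}$ and Flat pays $3$. At $X'$, Risky pays $Y-1$ and Safe pays $9/10$. Continuation values cancel in all comparisons.

The one-step outer utilities are $4$ for Growth, $3$ for Flat, $9/10$ for Safe and $1/2$ for Risky. The unique optimum therefore always chooses Growth and Safe, and every cell is reachable. Expectation at $X$ gives advantage $1$, and $C_{1/2}$ at $X'$ gives advantage $19/10$. The MDP is thus $1$-regular.

If both states use $\rho$ at some stage, their advantages are $\rho(Y)-3$ and $19/10-\rho(Y)$. These sum to $-11/10$, so one is at most $-11/20$. □

### D.2 Proof of Proposition 2

**Upper bound.** A policy implemented by expectation maximizes the expected discounted reward. For every policy, $J$ lies between that quantity minus $5\Gamma_H$ and that quantity. The regret is therefore at most $5\Gamma_H$.

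**Lower bound.** Fix an integer $N>k$ and $\kappa\in(0,1)$. Choose distinct points $w_1,\dots,w_N\in W$ so close to zero that the lotteries $L_i=L^{w_i}$ of Section C.1 have means within $\kappa$ of each other. By (18), there is $g>0$ such that $\rho_{w_i}(L_i)-\rho_{w_i}(L_j)\ge g$ whenever $i\ne j$. Choose $0<\xi<\min\{\kappa,\gamma^{H-1}g\}$ small enough that
$$h:=\xi(\Gamma_{H-1}+1)/\gamma^{H-1}\le1 .$$

Create states $P_1,\dots,P_N$, each with actions $1,\dots,N$. Action $j$ at $P_i$ draws $x\sim L_j$ and produces the following stream of $H$ rewards:
$$(0,\dots,0,\;x)\ \text{ if }j=i,\qquad(-\xi,\dots,-\xi,\;x+h)\ \text{ if }j\ne i .$$
The action pays the first entry. A deterministic chain of single-action states pays the others and ends in $A_0$. Add a dispatcher. Spread initial mass $1-\kappa$ uniformly over the $P_i$, and mass $\kappa$ uniformly over all states. This MDP is stationary.

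At stages $t\ge1$, the last entry of each stream lies beyond the horizon. Action $i$ is then strictly best at $P_i$ for the outer objective and for every map.

At stage zero, the inner outcome of action $i$ is $\gamma^{H-1}L_i$, and that of action $j\ne i$ is $\gamma^{H-1}L_j+\xi$. The functional $\rho_{w_i}$ strictly prefers action $i$, by the choice of $\xi$. The outer advantage of action $i$ is
$$5\Gamma_{H-1}-\xi-\gamma^{H-1}(\mathbb EL_j-\mathbb EL_i)\ge5\Gamma_{H-1}-2\kappa>0 .$$
The MDP is therefore $\delta$-regular for some $\delta>0$.

If $P_i$ and $P_j$ share a stage-zero functional, their advantages over each other's actions sum to $-2\xi<0$. A policy implemented by a map of width at most $k$ thus chooses correctly at no more than $k$ of these states at stage zero. By (12), its regret is at least
$$(1-\kappa)\Big(1-\frac kN\Big)\big(5\Gamma_{H-1}-2\kappa\big).$$
For large $N$ and small $\kappa$, this is at least $5\Gamma_{H-1}-\eta$. □
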